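# Correlated Dummies for Personalized Location Privacy: A Spatial Frequency Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded obfuscation, dummy reports and shuffling together give differentially private location queries that never fail. In the PLODA protocol, each user chooses a radius $r$, and all users share about $M$ independent uniform dummies. The privacy loss of a uniform report then decays as $(Mr^2)^{-1/2}$. This is tight for those dummies, which leaves a question:

*With every user's randomizer unchanged, how much privacy can the best pool of dummies give to all users at once?*

We answer it up to a factor $O(\log^2(M/\delta))$ for additive obfuscation on a periodic square, with input-independent dummies and no per-user message cap. We assume noise densities of height $O(1/r^2)$, $Mr^2\ge1$, $\epsilon\le1$ and $\delta\le\epsilon^2r^2$. Designing dummies turns out to be equivalent to *ranking spatial frequencies*. Every dummy process induces a ranking that bounds each user's loss from below, and uncoordinated users can realize every ranking.

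Up to logarithms, the optimal loss is $(Mr^2)^{-3/4}$ for uniform, truncated Laplace and truncated Gaussian noise of fixed shape on a disc. It is $(Mr^2)^{-1}$ when the density tapers smoothly to zero. Personalizing the radius costs at most a polylogarithmic factor for these shapes, whereas personalizing the orientation of a square costs a polynomial one.

**Keywords:** differential privacy, shuffle model, location data, dummy messages, discrepancy

## 1 Introduction

A location query *fails* when no report from the user lies within a prescribed distance of the true location. Wang et al. [17] showed that local differential privacy (DP) and geo-indistinguishability force such failures. Their protocol PLODA avoids them by perturbing each location within a bounded radius, adding dummies, and shuffling all reports.

**Existing works.** PLODA allows personal radii and personal noise distributions, with uniform, truncated Laplace and truncated Gaussian noise as its examples. Its dummies are independent and uniform, and tight analyses are available for this kind of cover traffic [2, 16, 17]. For discrete queries, negative binomial padding is cheaper [1, 8]. That method requires the real report to land on one of a fixed set of padded sites.

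**The dummy design issue.** An additively perturbed report can land anywhere, and one pool of dummies must serve every center, radius and shape. Random variation in the density of dummies can mask more than sampling noise does. However, a density is nonnegative, so it cannot vary strongly in all ways at once. We ask:

*Which combinations of personal randomizers and privacy budgets can $M$ dummies support?*

Our main contributions are the following, under the assumptions stated in the abstract.

- *A lower bound for every dummy process.* Even a trusted generator induces a ranking of frequencies that limits the privacy of all additive randomizers simultaneously (Theorem 3.3).
- *A matching protocol.* Identical, independent users can realize any ranking up to a squared logarithm (Theorems 4.1 and 5.1).
- *Fewer dummies for PLODA's randomizers.* For uniform disc noise, $O(\epsilon^{-4/3}r^{-2}\log(1/\delta))$ dummies suffice, compared with $O(\epsilon^{-2}r^{-2}\log(1/\delta))$ in [17]. The exponent $4/3$ is optimal (Theorem 4.2 and Corollary 5.2).
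- *A polynomial price of personalization.* Squares with one common orientation need $\tilde\Theta(\epsilon^{-1}r^{-2})$ dummies. Squares with personal orientations need $\tilde\Theta(\epsilon^{-4/3}r^{-2})$ (Corollary 5.3).

**Table 1: Privacy loss up to constants, with $k=Mr^2$, $L=\ln(1/\delta)$ and $\ell=\ln(M/\delta)$. Each upper bound uses one dummy process for all radii.**

| Dummies | Obfuscation | Upper bound | Lower bound |
|---|---|---|---|
| $O(1)$ per user | uniform disc | $(L/k)^{1/2}$ [17] | $k^{-1/2}$ |
| unrestricted | disc with a sharp edge | $(L/k)^{3/4}$ | $k^{-3/4}$ |
| unrestricted | disc with a tapered edge | $\ell^2/k$ | $1/k$ |
| unrestricted | squares, one orientation | $\ell^{7/2}/k$ | $1/k$ |
| unrestricted | squares, all orientations | $(L/k)^{3/4}$ | $k^{-3/4}$ |

**Roadmap.** Section 2 gives definitions. Section 3 states the problem and the lower bounds, and Section 4 gives the protocols. Section 5 derives the personalized tradeoffs. Sections 6–8 cover earlier work, limitations and conclusions. The proofs are in the appendices.

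## 2 Preliminaries

### 2.1 Privacy Definitions

**Definition 2.1 (Indistinguishability).** Let $\mathsf H_\epsilon(P\|Q)=\sup_E\,(P(E)-e^\epsilon Q(E))$. Two laws are *$(\epsilon,\delta)$-indistinguishable* if this divergence is at most $\delta$ in both directions.

**Definition 2.2 (Personalized DP [9]).** A protocol gives user $i$ the guarantee $(\epsilon_i,\delta)$ if its output laws are $(\epsilon_i,\delta)$-indistinguishable on any two datasets that differ only in entry $i$.

### 2.2 The Shuffle Model with Shifted Randomizers

Locations lie in the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. A *template of radius* $r\le1/8$ is a bounded probability density $f$ that vanishes outside the open disc $\mathbb B_r$ about the origin. It is *$A$-flat* if $\|f\|_\infty\le A/r^2$.

A user at $x$ reports $x+Z$ with $Z\sim f$. This is the *shift property* of [17], and it rules out failure at radius $r$. The server sees the multiset of all reports and dummies.

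For $\xi\in\mathbb Z^2$, write $e_\xi(y)=e^{2\pi i\xi\cdot y}$ and $\hat f(\xi)=\int f\,\overline{e_\xi}$. Throughout, $M\ge2$ is an integer and $0<\delta\le1/2$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 3 Problem Formulation

### 3.1 Dummy Processes

A *dummy process of size $M$* is a random finite multiset $D\subset\mathbb T$ with $\mathbb E|D|\le M$, independent of all locations and real reports.

**Definition 3.1 (Protection).** The process $D$ *protects* $f$ at level $(\epsilon,\delta)$ if $D\cup\{x+Z\}$ and $D\cup\{x'+Z\}$ are $(\epsilon,\delta)$-indistinguishable for all $x,x'\in\mathbb T$.

**Remark 3.1 (Relation to DP).** Protection implies personalized DP, because adding the other users' reports is post-processing. The converse holds when those users may choose arbitrarily small radii, as in [17]. Place them at a point that almost surely carries no dummy, and delete a small disc containing their reports. As the disc shrinks, the remaining multiset converges in total variation to $D\cup\{x+Z\}$.

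**Remark 3.2 (Planar domains).** Lower bounds transfer to a planar square, since reducing coordinates modulo its side is post-processing. For upper bounds, embed the square and its obfuscation margin in the torus. These two scalings differ by a constant factor, so Table 1 also holds in the plane. The general characterization is stated for the torus.

### 3.2 Lower Bounds for All Dummy Processes

**Definition 3.2 (Ranking).** A *ranking* is a list $\xi_1,\dots,\xi_m$ of at most $M$ distinct nonzero frequencies. Set $\operatorname{rk}(\xi_j)=j$, and $\operatorname{rk}(\xi)=M$ for unlisted $\xi$. The *exposure* of a template is
$$\mathcal E(f)=\frac1M\Big(\sum_{\xi\ne0}\operatorname{rk}(\xi)\,|\hat f(\xi)|^2\Big)^{1/2}.$$

The empty list gives $\|f-1\|_2/\sqrt M$, the scale of the loss under independent uniform dummies. A frequency near the top of the list contributes much less.

**Theorem 3.3 (Ranking lower bound).** *For every dummy process of size $M$ there is a ranking with the following property. Every template that the process protects at a level $(\epsilon,\delta)$ with $\epsilon\le1$ satisfies*
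$$\epsilon+\sqrt{\delta\|f\|_\infty}\ \ge\ \mathcal E(f)/23 .$$

The proof (Appendix A) has three steps: (i) express the leakage of every template through one spectrum that depends only on $D$; (ii) show, by a ridge regression attack, that few frequencies can have small leakage; (iii) sort the frequencies by leakage.

Any polynomial improvement over independent dummies requires some users to send many dummies.

**Proposition 3.4 (Rate limits).** *Suppose in addition that $D$ is a union of independent contributions, each of at most $b$ points. Then*
$$\epsilon+\sqrt{\delta\|f\|_\infty}\ \ge\ \frac{\|f-1\|_2}{2\sqrt{bM+1}}.$$

## 4 Framework and Protocol Design

### 4.1 A General Framework

We keep PLODA's obfuscation, shuffling and response routing, so the failure probability remains zero. Only dummy generation changes. Each user privately draws a random intensity function and sends a Poisson process with that intensity.

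### 4.2 Threat Model

The adversary sees the shuffled messages and everything held by corrupted users. It may also know all other users' real reports. There are $n$ honest users, who run the same dummy generator with independent coins, and $M$ bounds their expected total number of dummies. Further users cannot weaken the guarantee.

### 4.3 Two Protocol Designs

Let $C_0$ be a sufficiently large constant.

**Design I: spectral bursts.** Given a ranking, set $\xi_0=0$, $H=\sum_{j=0}^m1/(j+1)$ and $s=C_0\ell$. With independent standard Gaussian coefficients, define
$$G(y)=\sum_{j=0}^m\frac{\alpha_j\cos(2\pi\xi_j\cdot y)+\beta_j\sin(2\pi\xi_j\cdot y)}{\sqrt{(j+1)H}}.$$
Each $G(y)$ is standard normal. Every user sends a $\mathrm{Poisson}(s/n)$ number of bursts. A burst uses a fresh copy of $G$ and is a Poisson process with intensity
$$\frac M{2s}\big(1+G(y)/\sqrt s\big)_+ .$$
The expected total number of dummies is at most $M$.

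**Design II: local bursts.** Set $s=C_0L$ and assume $M\ge8s$ (otherwise Theorem 4.2 is vacuous). Let $\Delta$ be the smallest number of the form $2^{-j}$ with $8s/\Delta^2\le M$. A dyadic square $Q$ of side $2^i\Delta$, $i\ge0$, has *level* $i(Q)=i$. Every user draws independent variables $\gamma_Q\sim\mathrm{Gamma}(s/n,1)$ and uses the intensity
$$\Delta^{-2}\Big(\frac sn+\sum_Q2^{-i(Q)/4}\,\gamma_Q\mathbf 1_Q\Big).$$
Thus each square receives a negative binomial number of uniform points, on top of a Poisson background. The expected total is at most $8s/\Delta^2\le M$.

### 4.4 Privacy Analyses

**Theorem 4.1 (General templates).** *For every ranking, Design I protects every template $f$ at level $(\epsilon,\delta)$ with*
$$\epsilon=C\ln^2(M/\delta)\,\big(\mathcal E(f)+\|f\|_\infty/M\big),$$
*provided that this value is at most $1$.*

**Theorem 4.2 (Convex level sets).** *Design II protects every template $f$ of radius $r$ whose sets $\{f>a\}$ are convex at level $(\epsilon,\delta)$ with*
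$$\epsilon=C\,\|f\|_\infty\,r^{1/2}\Big(\frac{\ln(1/\delta)}M\Big)^{3/4},$$
*provided that this value is at most $1$.*

Both proofs (Appendix B) split the density of the real report into two parts. The first is hidden by the randomness of the intensity, and the second by Poisson sampling noise.

## 5 Personalized Privacy-Utility Tradeoffs

A *menu* is any family of templates $f_t$, with radii $r_t$ and privacy budgets $\epsilon_t$.

**Theorem 5.1 (Feasible menus).** *Consider a menu of $A$-flat templates with $Mr_t^2\ge1$, $\epsilon_t\le1$ and $\delta\le\epsilon_t^2r_t^2$. There are constants $c_A,C_A>0$, depending only on $A$, such that:*

1. *If a dummy process of size $M$ protects every $f_t$ at level $(\epsilon_t,\delta)$, then some ranking has $\mathcal E(f_t)\le C_A\epsilon_t$ for all $t$.*
2. *If some ranking has $\mathcal E(f_t)\le c_A\epsilon_t/\ell^2$ for all $t$, then Design I protects every $f_t$ at level $(\epsilon_t,\delta)$.*

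The gap does not depend on the size of the menu. For a single template, the best ranking lists frequencies by decreasing $|\hat f|$.

In the next two corollaries, $k=Mr^2\ge1$. Lower bounds apply to every dummy process of size $M$ and assume $\epsilon\le1$ and $\delta\le\epsilon^2r^2$. Upper bounds apply at every radius for which the stated value is at most $1$.

**Corollary 5.2 (Personal radii).** *Let $f_r(z)=r^{-2}\varphi(|z|/r)$ on $\mathbb B_r$, where $\varphi\in C^1[0,1]$ is nonnegative, nonincreasing and normalized. With constants depending on $\varphi$:*

1. *If $\varphi(1)>0$, protecting $f_r$ requires $\epsilon\ge ck^{-3/4}$. One process achieves $\epsilon=C(L/k)^{3/4}$ for all radii.*
2. *If $\varphi(1)=0$, protecting $f_r$ requires $\epsilon\ge c/k$. One process achieves $\epsilon=C\ell^2/k$ for all radii.*

The first case includes uniform noise, and truncated Laplace or Gaussian noise with scale proportional to $r$. Its lower bound holds even when the dummies are tuned to one radius.

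**Corollary 5.3 (Personal orientations).** *Let $f_{r,\theta}$ be uniform on the centered square of side $r$, rotated by $\theta$.*

1. *For each $\theta$, one process protects $f_{r,\theta}$ with $\epsilon=C\ell^{7/2}/k$ for all $r$.*
2. *Protecting $f_{r,\theta}$ for one $r$ and all $\theta$ requires $\epsilon\ge ck^{-3/4}$. One process achieves $\epsilon=C(L/k)^{3/4}$ for all $r$ and $\theta$.*

A square concentrates its Fourier mass near two lines, and a ranking can favor those lines. A disc, or the family of all rotated squares, spreads that mass over every direction. The proofs are in Appendix C.

## 6 Related Work

### 6.1 Dummies in Differential Privacy

Kawamoto and Murakami [10] combined obfuscation with independent dummies to hide distributions. Blanket analyses [2, 16, 17] evaluate a given pool of independent messages, whereas we optimize over the joint law of the pool. Negative binomial noise was used for shuffled counting by Ghazi et al. [8] and for anonymous search in Wally [1]. Design II uses it as a building block. Recent work also studies the distribution of dummy counts [7] and shuffler-generated dummies on finite domains [13].

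### 6.2 Fourier Methods and Discrepancy

The closest result in the central model is by Fawaz, Muthukrishnan and Nikolov [6]. They answer convolution queries nearly optimally by shaping Gaussian noise in the Fourier basis, and Design I borrows this idea. Here the noise must consist of actual points, and the server sees each one. This accounts for the cutoff at rank $M$ and calls for a different lower bound. Our attack is in the spirit of tracing arguments [5].

The exponent $3/4$ and the contrast between aligned and rotated squares are familiar from geometric discrepancy [3, 12, 15]. Discrepancy has also given lower bounds for private range counting [14]. The connection here is concrete: for uniform disc noise, the posterior in Appendix A measures the weighted disc discrepancy of the observed points. Our proofs use no discrepancy theorem.

## 7 Discussions

### 7.1 Scope of the Model

We keep the users' additive randomizers. If users may instead round to a shared grid, padding its sites as in [1, 8] already gives $\epsilon=O(L/k)$ at one radius. Rounding lacks the shift property, so our lower bounds do not apply to it.

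Both designs occasionally ask one user to send many dummies, and Proposition 3.4 shows that bursts are necessary. The designs therefore suit retrieval, for which [17] does not require a rate limit. We have not analyzed distribution estimation or poisoning.

### 7.2 Remaining Gaps

The optimal logarithmic factors remain open. We have not optimized constants or run experiments, and we claim no savings at particular deployment sizes.

## 8 Conclusion

For flat additive randomizers on the torus, in the parameter range of Theorem 5.1, one ranking of spatial frequencies describes the privacy that a pool of dummies offers, up to a squared logarithm. Correlating the dummies lowers the cost of PLODA's disc randomizer from $\epsilon^{-2}$ to $\epsilon^{-4/3}$. No input-independent dummy process improves that exponent.

## A Proofs of the Lower Bounds

Let $U$ be uniform on $\mathbb T$ and independent of $D$, and put $V=D\cup\{U\}$. Define the *leakage spectrum*
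$$S(\xi)=\mathbb E\,\big|\mathbb E[e_\xi(U)\mid V]\big|^2 .$$
It depends only on the law of $D$.

**Lemma A.1.** *If $D$ protects $f$ at level $(\epsilon,\delta)$ with $\epsilon\le1$, then*
$$\Big(\sum_{\xi\ne0}|\hat f(\xi)|^2S(\xi)\Big)^{1/2}\le2\epsilon+2\sqrt{\delta\|f\|_\infty}.$$

*Proof.* Take a uniform location $X$ and set $U=X+Z$. Then $U$ is uniform and $Z$ is independent of $(U,D)$. The posterior density of $X$ is therefore
$$\rho_V(x)=\mathbb E[f(U-x)\mid V]\le\|f\|_\infty .$$
By Parseval's identity, the sum in the lemma equals $\mathbb E\int(\rho_V-1)^2$.

The function $\rho$ is the density of the joint law of $(X,V)$ with respect to the product of its marginals. These two laws are $(\epsilon,\delta)$-indistinguishable, by averaging Definition 3.1 over $x,x'$. Hence, under the product law, both $(\rho-e^\epsilon)_+$ and $(e^{-\epsilon}-\rho)_+$ have mean at most $\delta$. Both are bounded by $\|f\|_\infty$, so each has $L^2$ norm at most $\sqrt{\delta\|f\|_\infty}$. Finally,
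$$|\rho-1|\le2\epsilon+(\rho-e^\epsilon)_++(e^{-\epsilon}-\rho)_+ .\qquad\square$$

**Lemma A.2.** *Every set $\Omega$ of $m\le M$ nonzero frequencies satisfies*
$$\sum_{\xi\in\Omega}S(\xi)\ge\frac{m^2}{128M^2}.$$

*Proof.* Let $\Phi(y)=(e_\xi(y))_{\xi\in\Omega}\in\mathbb C^m$. Then $\|\Phi(y)\|^2=m$, $\mathbb E\Phi(U)=0$ and $\mathbb E\Phi(U)\Phi(U)^*=\mathrm{Id}$. Set $\gamma=16M$. For a multiset $W$, define
$$B_W=\gamma\,\mathrm{Id}+\sum_{y\in W}\Phi(y)\Phi(y)^*,\qquad u_W=B_W^{-1}\sum_{y\in W}\Phi(y).$$
The vector $u_W$ minimizes $\gamma\|u\|^2+\sum_{y\in W}|\Phi(y)^*u-1|^2$. Comparison with $u=0$ gives
$$\|u_W\|^2\le|W|/\gamma.\tag{1}$$

Put $p=\Phi(U)^*u_D$ and $a=\Phi(U)^*B_D^{-1}\Phi(U)$. The Sherman–Morrison formula gives
$$\Phi(U)^*u_V=\frac{p+a}{1+a}=p+(1-p)\frac a{1+a}.\tag{2}$$
Since $U$ is independent of $D$, we have $\mathbb Ep=0$ and $\mathbb E|p|^2=\mathbb E\|u_D\|^2\le1/16$. Also $0\le a\le m/\gamma\le1/16$. The inequality $\operatorname{tr}B^{-1}\ge m^2/\operatorname{tr}B$ and Jensen's inequality yield
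$$\mathbb Ea=\mathbb E\operatorname{tr}B_D^{-1}\ge\mathbb E\frac m{\gamma+|D|}\ge\frac{16}{17}\cdot\frac m\gamma .$$
Taking expectations in (2),
$$\operatorname{Re}\mathbb E[\Phi(U)^*u_V]\ge\Big(\big(\tfrac{16}{17}\big)^2-\tfrac14\Big)\frac m\gamma\ge\frac m{2\gamma}.$$

Because $u_V$ is a function of $V$, we may replace $\Phi(U)$ on the left by $\mathbb E[\Phi(U)\mid V]$. Cauchy–Schwarz and (1) then give
$$\frac{m^2}{4\gamma^2}\le\frac{M+1}\gamma\sum_{\xi\in\Omega}S(\xi).$$
The claim follows from $M+1\le2M$. $\square$

**Proof of Theorem 3.3.** By Lemma A.2 with $m=M$, fewer than $M$ nonzero frequencies have $S(\xi)<1/(128M)$. List them by increasing $S$. Applying the lemma to the first $j$ gives $jS(\xi_j)\ge j^2/(128M^2)$. Thus $S(\xi)\ge\operatorname{rk}(\xi)/(128M^2)$ for every $\xi\ne0$. Now use Lemma A.1 and $2\sqrt{128}<23$. $\square$

**Proof of Proposition 3.4.** Write $D=\bigcup_iD_i$, fix $\xi\neq0$, and let $T=\sum_{y\in V}e_\xi(y)$. Independence gives $\operatorname{Cov}(e_\xi(U),T)=1$ and
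$$\operatorname{Var}T\le1+\sum_i\mathbb E|D_i|^2\le1+bM.$$
Since $T$ is a function of $V$, Cauchy–Schwarz gives $S(\xi)\ge1/(bM+1)$. Apply Lemma A.1. $\square$

## B Proofs of the Privacy Guarantees

### B.1 Common Tools

Call a random variable $W$ *$(t,\eta)$-small* if $\mathbb E(|W|-t)_+\le\eta$. Conditional expectation preserves this property. Under sums and integrals, both parameters add.

Suppose $\Pr[|W|>\sigma\sqrt u+bu]\le2e^{-u}$ for all $u>0$. For $s\ge1$ and $t\ge\sigma\sqrt s+bs$, this gives $\Pr[|W|>at]\le2e^{-as}$ whenever $a\ge1$. Integrating shows that
$$W\text{ is }(t,\,2te^{-s})\text{-small}.\tag{3}$$

Let $\omega$ be a random vector with density $\nu$. Given $\omega$, let $D$ be Poisson with intensity $\Lambda_\omega\ge\lambda_0>0$. Define
$$I(h)=\sum_{y\in D}\frac{h(y)}{\Lambda_\omega(y)}-\int h .$$
For $h$ depending only on $\omega$, we have $\mathbb E|I(h)|\le2\,\mathbb E\|h\|_1$. For deterministic bounded $h$, Bernstein's inequality for Poisson integrals, applied given $\omega$, states that
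$$\Pr\Big[|I(h)|>\|h\|_2\sqrt{2u/\lambda_0}+u\|h\|_\infty/\lambda_0\Big]\le2e^{-u}.\tag{4}$$
It follows from the Laplace functional [11] and the sub-gamma tail bound [4, Section 2.4].

**Likelihood ratios.** Relative to a unit-rate Poisson process, $D$ has conditional density $\mathcal L_\omega(D)=e^{1-\int\Lambda_\omega}\prod_{y\in D}\Lambda_\omega(y)$. By the Mecke formula [11], adding an independent point with density $q$ changes this to $\sum_{y\in D}q(y)\mathcal L_\omega(D\setminus\{y\})$. The likelihood ratio $\rho_q$ of the enlarged process against $D$ therefore satisfies
$$\rho_q-1=\mathbb E[I(q)\mid D].\tag{5}$$

For a direction $v$ in parameter space, $\partial_v\ln\mathcal L_\omega=I(\partial_v\Lambda_\omega)$. Integration by parts gives
$$\mathbb E[I(\partial_v\Lambda_\omega)\mid D]=\mathbb E[-\partial_v\ln\nu(\omega)\mid D].\tag{6}$$
In both applications, $\mathcal L_\omega$ is locally Lipschitz, and it and its gradient grow at most polynomially. The density $\nu$ is a product of Gaussian densities or of Gamma densities with shape above $2$. Hence no boundary terms arise.

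**Privacy criterion.** For $\epsilon\le1$, we have $(1+e^\epsilon)\epsilon/4\le e^\epsilon-1$, so
$$\rho_q-e^\epsilon\rho_{q'}\le\big(|\rho_q-1|-\epsilon/4\big)+e^\epsilon\big(|\rho_{q'}-1|-\epsilon/4\big).$$
Thus, if $\rho_q-1$ is $(\epsilon/4,\eta)$-small for every translate $q$ of $f$, then $D$ protects $f$ at level $(\epsilon,4\eta)$.

### B.2 Proof of Theorem 4.1

**Step (i): Simplifying the intensity.** The number $N$ of bursts is $\mathrm{Poisson}(s)$. It lies in $[s/2,2s]$ except with probability $2e^{-cs}$. Since $N$ is independent of the data, we may reveal it and fix a value in this range.

Without the positive parts, the total intensity would be $\mu+\kappa G$. Here $G$ is the normalized sum of the $N$ fields, with standard Gaussian coefficient vector $\omega$, and
$$\mu=\frac{MN}{2s}\ge\frac M4,\qquad\kappa=\frac M{2s}\sqrt{\frac Ns}\in\Big[\frac M{3s},\frac Ms\Big].$$
Set $\Lambda=\max\{\mu+\kappa G,\,M/8\}$. An individual field is truncated only below $-\sqrt s$, and the floor in $\Lambda$ is active only where $G<-s/8$. The expected $L^1$ distance between $\Lambda$ and the true intensity is thus at most $CMe^{-cs}$.

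This also bounds the total variation distance between the two dummy processes. We may therefore use $\Lambda$, at an additive cost of $CMe^{-cs}$ in $\mathsf H_\epsilon$.

**Step (ii): Splitting the report.** Put $\mathcal B=\mathcal E(f)+\|f\|_\infty/M$, and let $q$ be a translate of $f$. Let $g$ be its Fourier projection onto $\{0,\pm\xi_1,\dots,\pm\xi_m\}$, and let $h=q-g$. Using the first listed member of each pair $\pm\xi$, we can write $g=\partial_vG$ with
$$\|v\|^2\le H\Big(1+4\sum_{j\ge1}(j+1)|\hat f(\xi_j)|^2\Big)\le C\ell M^2\mathcal B^2 .$$
Cauchy–Schwarz gives $\|g\|_\infty\le\|v\|$. Every frequency of $h$ is unlisted, so
$$\|h\|_2^2\le M\mathcal E(f)^2,\qquad\|h\|_\infty\le\|f\|_\infty+\|v\|\le C\sqrt\ell\,M\mathcal B.$$

**Step (iii): Bounding the ratio.** Let $F$ be the set on which the floor is active. Almost everywhere, $\partial_v\Lambda=\kappa g\mathbf 1_{F^c}$. By (5) and (6),
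$$\rho_q-1=\mathbb E\big[\langle v,\omega\rangle/\kappa+I(h)+I(g\mathbf 1_F)\ \big|\ D\big].$$
The first term is Gaussian with standard deviation at most $Cs\sqrt\ell\,\mathcal B$. The second obeys (4) with $\lambda_0=M/8$. By (3), their sum is $(t,2te^{-s})$-small for $t=Cs^2\mathcal B$. The third term has mean absolute value at most $2\|v\|e^{-cs}$.

Choose the constant in the theorem so that $t\le\epsilon/4$. Since $\epsilon\le1$, we also have $\|v\|\le CM$. Hence $\rho_q-1$ is $(\epsilon/4,CMe^{-cs})$-small. The privacy criterion and Step (i) bound $\mathsf H_\epsilon$ by $CMe^{-cs}$, which is at most $\delta$ for large $C_0$. $\square$

### B.3 Proof of Theorem 4.2

The total intensity is
$$\Lambda=\Delta^{-2}\Big(s+\sum_Q2^{-i(Q)/4}\,\Gamma_Q\mathbf 1_Q\Big),$$
with independent $\Gamma_Q\sim\mathrm{Gamma}(s,1)$. We have $\lambda_0=s/\Delta^2$ and $\Delta^2\le32s/M$. Since $\|f\|_\infty\ge1/(\pi r^2)$, the hypothesis $\epsilon\le1$ implies $r\ge\Delta$ when the constant in the theorem is large.

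**Step (i): Decomposing a convex set.** Let $F$ be a convex subset of a disc of radius $r$. Partition it into its maximal dyadic squares of side at least $\Delta$ and a remainder $R$.

The part of $F$ within distance $d$ of its boundary has area at most $2\pi rd$. A maximal square of level $i$ lies within $3\cdot2^i\Delta$ of the boundary, so there are at most $Cr/(2^i\Delta)$ such squares. Similarly, $|R|\le Cr\Delta$.

Applying (6) to each square gives
$$\mathbb E[I(\mathbf 1_F)\mid D]=\mathbb E\Big[\sum_Qw_Q\zeta_Q+I(\mathbf 1_R)\ \Big|\ D\Big],$$
where $w_Q=\Delta^22^{i(Q)/4}$ and $\zeta_Q=1-(s-1)/\Gamma_Q$. The weights satisfy
$$\sum_Qw_Q\le|F|,\qquad\sum_Qw_Q^2\le Cr\Delta^3\sum_{i\ge0}2^{-i/2}\le Cr\Delta^3 .$$

**Step (ii): Concentration.** Each $\zeta_Q$ has mean zero and variance $1/(s-2)$. Let $\zeta'_Q$ be $\zeta_Q\mathbf 1_{\{s/2\le\Gamma_Q\le2s\}}$ minus its mean. On that event, $|\zeta_Q|\le2(|\Gamma_Q-s|+1)/s$.

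We use the Gamma tail bound $\Pr[|\Gamma_Q-s|>z]\le2e^{-z^2/(8s)}$ for $0\le z\le s$. It shows that $\zeta'_Q$ is sub-Gaussian with variance proxy $C/s$. With Cauchy–Schwarz, it also gives $\mathbb E|\zeta_Q-\zeta'_Q|\le Ce^{-cs}$.

By independence, $\sum_Qw_Q\zeta'_Q$ is sub-Gaussian with variance proxy $Cr\Delta^3/s$. By (4), $I(\mathbf 1_R)$ meets the hypothesis of (3) with $\sigma^2\le Cr\Delta^3/s$ and $b=\Delta^2/s$. Consequently, for $t=C\sqrt{r\Delta^3}$,
$$\mathbb E[I(\mathbf 1_F)\mid D]\ \text{ is }\ \big(t,\ C(t+|F|)e^{-cs}\big)\text{-small}.$$

**Step (iii): Integrating level sets.** A translate of $f$ can be written as $q=\int_0^{\|f\|_\infty}\mathbf 1_{\{q>a\}}\,da$, and the areas of these sets integrate to $1$. By (5), $\rho_q-1$ is
$$\big(t\|f\|_\infty,\ C(t\|f\|_\infty+1)e^{-cs}\big)\text{-small}.$$
The bound on $\Delta$ gives $t\|f\|_\infty\le\epsilon/4$ for a suitable constant in the theorem. For large $C_0$, the second parameter is at most $\delta/4$. The privacy criterion completes the proof. $\square$

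## C Proofs of the Personalized Tradeoffs

### C.1 Proof of Theorem 5.1

For any template of radius $r$, we have $\operatorname{Re}\hat f(\xi)\ge1/2$ whenever $|\xi|\le1/(6r)$. If $Mr^2\ge1$, we can select $m$ such nonzero frequencies with $c/r^2\le m\le M$. Their ranks sum to at least $m^2/2$. Every ranking therefore satisfies
$$\mathcal E(f)\ge c/(Mr^2).\tag{7}$$

Part 1 follows from Theorem 3.3, because $\sqrt{\delta\|f_t\|_\infty}\le\sqrt A\,\epsilon_t$. Part 2 follows from Theorem 4.1, because (7) gives $\|f_t\|_\infty/M\le CA\,\mathcal E(f_t)$. $\square$

### C.2 A Counting Lemma

**Lemma C.1.** *Let $\beta\in\{\pi r,2\pi r\}$, $Mr^2\ge1$ and $\psi\in\mathbb R$, and let $K\ge8\sqrt M$ be an integer. Every ranking leaves unlisted at least $M$ frequencies with $K\le|\xi|\le3K$ and $|\cos(\beta|\xi|-\psi)|\ge1/2$.*

*Proof.* Along each integer row of $[K,2K]\times[0,K]$, the phase $\beta|\xi|$ increases in steps between $\beta/2$ and $\beta\le\pi/4$. The permitted phases form intervals of length $2\pi/3$, repeated with period $\pi$. Since $\beta K\ge8\pi$, each row crosses at least $\beta K/(4\pi)$ whole intervals. Each interval contains at least $1/\beta$ points of the row. This gives at least $K^2/(4\pi)\ge2M$ frequencies, of which at most $M$ are listed. $\square$

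### C.3 Proof of Corollary 5.2

*Part 1.* The upper bound is Theorem 4.2. For the lower bound, write
$$\varphi(|z|)\mathbf 1_{\mathbb B_1}(z)=\varphi(1)\mathbf 1_{\mathbb B_1}(z)-\int_0^1\varphi'(t)\mathbf 1_{\mathbb B_t}(z)\,dt .$$
At a frequency of norm $u$, the Fourier transform of $\mathbf 1_{\mathbb B_t}$ has the standard Bessel expansion
$$\frac{tJ_1(2\pi tu)}u=\frac{\sqrt t}{\pi u^{3/2}}\cos(2\pi tu-3\pi/4)+O(t^{-1/2}u^{-5/2}).$$
By the Riemann–Lebesgue lemma, the integral term contributes $o(u^{-3/2})$. Hence, as $u=r|\xi|\to\infty$,
$$\hat f_r(\xi)=\frac{\varphi(1)\cos(2\pi u-3\pi/4)+o(1)}{\pi u^{3/2}}.$$

Apply Lemma C.1 with $\beta=2\pi r$ and $K=\lceil C\sqrt M\rceil$, where $C$ is large in terms of $\varphi$. It provides $M$ frequencies of rank $M$ with $|\hat f_r(\xi)|^2\ge ck^{-3/2}$. Thus $\mathcal E(f_r)\ge ck^{-3/4}$ for every ranking, and Theorem 5.1 applies.

*Part 2.* The lower bound follows from (7) and Theorem 5.1. For the upper bound, list the $M$ shortest nonzero frequencies by increasing norm, so that $\operatorname{rk}(\xi)\le9|\xi|^2$. Since $\varphi(1)=0$, the template is Lipschitz. Parseval's identity gives
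$$\mathcal E(f_r)\le C\|\nabla f_r\|_2/M\le C/(Mr^2).$$
This ranking does not depend on $r$. Apply Theorem 4.1. $\square$

### C.4 Proof of Corollary 5.3

Let $(\eta_1,\eta_2)$ be the coordinates of $\xi$ along the axes of the square. Then
$$\hat f_{r,\theta}(\xi)=\prod_{j=1}^2\frac{\sin(\pi r\eta_j)}{\pi r\eta_j},\qquad|\hat f_{r,\theta}(\xi)|\le C\prod_{j=1}^2\frac1{1+r|\eta_j|}.$$

*Part 1.* List $M$ frequencies by increasing $(1+|\eta_1|)(1+|\eta_2|)$. Every unit square in the rotated coordinates contains $O(1)$ lattice points. Thus at most $Ct\ln(2t)$ frequencies have product at most $t$, and
$$\operatorname{rk}(\xi)\le C\ln M\prod_{j=1}^2\min\{1+|\eta_j|,M\}.$$
Comparing the sum with an integral over the same unit squares gives
$$M^2\mathcal E(f_{r,\theta})^2\le C\ln M\left(\int_{\mathbb R}\frac{\min\{1+|t|,M\}}{(1+r|t|)^2}\,dt\right)^2\le\frac{C\ln^3M}{r^4}.$$
The last step uses $1+r|t|\ge r(1+|t|)$. The ranking does not depend on $r$, so Theorem 4.1 gives the claim.

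*Part 2.* The upper bound is Theorem 4.2. For the lower bound, Theorem 5.1 supplies one ranking with $\mathcal E(f_{r,\theta})\le C\epsilon$ for all $\theta$. Lemma C.1, with $\beta=\pi r$ and $K=\lceil8\sqrt M\rceil$, gives $M$ unlisted frequencies with $|\xi|\asymp\sqrt M$ and $|\sin(\pi r|\xi|)|\ge1/2$.

Fix one of them. A fraction at least $c/(r|\xi|)$ of all orientations satisfies $|\eta_2|\le1/(4r)$. For these orientations,
$$0\le|\xi|-|\eta_1|\le\eta_2^2/|\xi|\le1/(16r).$$
Hence $|\sin(\pi r\eta_1)|\ge1/4$ and $|\hat f_{r,\theta}(\xi)|\ge c/(r|\xi|)$. The average of $|\hat f_{r,\theta}(\xi)|^2$ over $\theta$ is therefore at least $ck^{-3/2}$.

Summing over the $M$ frequencies, each of rank $M$, shows that the average of $\mathcal E(f_{r,\theta})^2$ is at least $ck^{-3/2}$. It follows that $\epsilon\ge ck^{-3/4}$. $\square$
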